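\documentclass[twocolumn]{article}

\usepackage{times}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Arc Consistency in Linear or Nearly Linear Time over Compactly Represented Row Convex, Box and Binary Max-Closed Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mitra, Dutta and Bhattacharya showed that arc consistency for $c$ generalized staircase constraints, over domains of size at most $d$, can be computed in $O(cd)$ time. They left connected row convex constraints for future work. We obtain the bound $O(cd)$ for \emph{all row convex} constraints, given by the endpoints of their rows. More generally, for constraints of any arity that are given as unions of boxes, we compute arc consistency in time linear in the total size of the domains and the box lists. Next, we consider binary \emph{max-closed} and \emph{min-closed} constraints, given by the extreme entries of their rows and columns. For these we reduce the general bound $O(cd^2)$ to $O(cd(\log\log d)^3)$. The main tool is a data structure that maintains the maxima of $m$ presorted planar points, under online deletion of maximal points, in $O(m(\log\log m)^3)$ total time including construction. Finally, for down staircase constraints, we find in $O(cd)$ time exactly the values that occur in solutions. All the algorithms are deterministic and run on a word RAM.
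\end{abstract}

\section{Introduction}

Arc consistency is the basic propagation step in solving a Constraint Satisfaction Problem (CSP). For $c$ arbitrary binary constraints over domains of size $d$, it takes $O(cd^2)$ time. Many useful constraints, however, are described by only $O(d)$ numbers, and it is natural to ask whether they can be propagated as fast as they can be read.

Mitra, Dutta and Bhattacharya \cite{MDB} answered this for \emph{generalized staircase (GS)} constraints. In a GS constraint, the supports of each value form an interval, and these intervals move in one direction as the value grows. Their algorithm ACiDS takes $O(cd)$ time and depends on this monotonicity. They compared GS constraints with connected row convex (CRC), max-closed and min-closed constraints, and proposed faster arc consistency for CRC constraints as future work. In this paper, we give linear or nearly linear algorithms for all three classes, and for considerably larger ones.

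\subsection{Motivation}

Suppose that each production slot of a factory allows a window of delivery times. If the window depends on the shift and on the carrier, a later slot may have an earlier window, and the windows of adjacent slots may be far apart. The constraint is row convex, but neither GS nor CRC. If each carrier also accepts only a range of loads, we get a ternary constraint that is a union of boxes.

As another example, suppose that a job fits a machine when the machine has enough memory and enough processors. Each requirement alone is a staircase, but the two sort the domains differently. We call their conjunction a \emph{dominance} constraint. Every binary max-closed or min-closed constraint has this form.

\subsection{Contributions}

Our results assume the compact representations and the word RAM of Section~\ref{sec:prelim}.
\begin{enumerate}
\item For unions of boxes of any arity, we compute arc consistency in time \emph{linear in the input size} (Theorem~\ref{thm:box}). This gives $O(cd)$ for all row convex constraints, and in particular for CRC constraints. Neither monotonicity, connectedness nor convexity of the columns is needed.
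\item We maintain the maxima of $m$ presorted planar points under online deletion of maximal points in $O(m(\log\log m)^3)$ total time (Theorem~\ref{thm:peel}).
\item Using this, we compute arc consistency for dominance constraints in $O(cd(\log\log d)^3)$ time (Theorem~\ref{thm:dom}). This covers every mixture of row convex, binary max-closed and binary min-closed constraints.
\item For down staircase constraints, we remove in $O(cd)$ time \emph{every} value that belongs to no solution (Theorem~\ref{thm:ds}). This is strictly stronger than arc consistency.
\end{enumerate}
The bounds in items 1 and 3 also cover restoring arc consistency throughout any sequence of further value removals.

\subsection{Organization}

Section~\ref{sec:prelim} gives the definitions, and Section~\ref{sec:work} discusses earlier work. Section~\ref{sec:prop} relates the constraint classes and introduces monitors. Sections~\ref{sec:box} and~\ref{sec:dom} treat box and dominance constraints respectively. Section~\ref{sec:solve} turns to solutions, and Section~\ref{sec:concl} concludes.

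\section{Preliminaries}\label{sec:prelim}

\subsection{CSP over Box and Dominance Constraints}

A CSP has variables $X_1,\dots,X_n$, finite ordered domains $D_1,\dots,D_n$, and $c$ non-empty constraints. We identify values with their ranks, so $D_i=\{1,\dots,d_i\}$ with $d_i\le d$. The variables of a constraint are distinct, and every variable occurs in some constraint. Thus $\sum_i d_i\le 2cd$ in a binary CSP. We view a binary constraint $C_{ij}\subseteq D_i\times D_j$ as a $0/1$ matrix with rows $D_i$.

A binary constraint is \emph{row convex} if the ones of each non-empty row $u$ form an interval $[l(u),r(u)]$. As in \cite{MDB}, it is given by these intervals. We also allow convexity to hold only after the empty columns are discarded. These columns are then listed in the input, and their values are removed at the start.

A row convex constraint is \emph{down staircase (DS)} if $l$ and $r$ are non-decreasing, \emph{up staircase (US)} if they are non-increasing, and \emph{GS} if it is either. It is \emph{CRC} if, after empty rows and columns are discarded, the columns are convex too and the intervals of consecutive rows overlap or are adjacent \cite{DBV}. Every GS constraint is CRC.

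A binary constraint is \emph{max-closed} if it contains the coordinatewise maximum of any two of its pairs. It is given by the position of the first one in each row and each column, which determines it by Lemma~\ref{lem:classes}. \emph{Min-closed} constraints are defined and given symmetrically.

\begin{defn}
A \emph{box} is a product of non-empty intervals, called its \emph{sides}. A \emph{box constraint} $C$ of arity $a_C$ is given by a list of $r_C$ boxes, possibly overlapping, whose union is $C$.
\end{defn}

\begin{defn}
A \emph{dominance constraint} $C_{ij}$ is given by tables $f,g$ on $D_i$ and $f',g'$ on $D_j$, with integer entries of magnitude $O(d)$. It contains $(u,v)$ if and only if $f(u)\le f'(v)$ and $g(u)\le g'(v)$.
\end{defn}

Negating the tables shows that the transpose of a dominance constraint is a dominance constraint.

\subsection{Arc Consistency}

Given subsets of the domains, a value of $X_i$ is \emph{supported} in a constraint on $X_i$ if it extends to a tuple of that constraint within these subsets. The \emph{arc consistent closure} is the largest family of subsets in which every value is supported in every constraint on its variable. An algorithm \emph{maintains} arc consistency if it computes the closure, and then updates it after each step of an online sequence of removals of remaining values. Time bounds refer to the whole sequence.

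We use a word RAM whose word length is at least logarithmic in the input size. Logarithms are binary, and $\log\log$ is taken to be at least $1$.

\section{Related Work}\label{sec:work}

General algorithms such as AC4 \cite{AC4} and AC2001 \cite{AC2001} take $O(cd^2)$ time. The bound $O(cd)$ was obtained for functional, anti-functional and monotone constraints through AC5 \cite{AC5}, and for GS constraints in \cite{MDB}. A table of $t$ explicit tuples of arity $a$ can be propagated in $O(at+ad)$ time \cite{MVD}. Rectangles and boxes have been used to compress such tables \cite{Bartak,CLS}. Segment trees readily propagate boxes with a logarithmic overhead. We know of no earlier linear bound for box constraints or for row convex constraints.

CRC networks can be solved by path consistency in $O(n^3d^2)$ time \cite{DBV}, and by variable elimination in $O(n\sigma^2d+cd^2)$ time, where $\sigma$ is the elimination degree \cite{ZM}; see also \cite{KLS}. Max-closed constraints are due to Jeavons and Cooper \cite{JC}. Solving a max-closed network requires only the largest surviving value of each domain. Arc consistency must decide every value, which matters when other constraints are present. The description of binary max-closed relations by two inequalities is known from the study of two-directional orthogonal ray graphs \cite{STU,HMNR}.

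Planar maxima can be maintained under insertions and deletions in $O(\log m/\log\log m)$ time per update on a word RAM \cite{BT}. When only maximal points are deleted, static range predecessor queries suffice. The structure of \cite{BP} then gives $O(m\sqrt{\log m})$ total time, dominated by its construction. This is the best earlier bound that we know for the problem of Theorem~\ref{thm:peel}.

Several of our tools are borrowed. Section~\ref{sec:box} combines support counting \cite{AC4} with the interval decomposition used for range minima \cite{BFC} and with table lookup on small blocks \cite{GT}. Recursion on the rows and columns of a grid is familiar from range searching \cite{ABR}. The aim of following only one recursive branch comes from van Emde Boas trees \cite{vEB}; see also \cite{Chan}. The new step in Section~\ref{sec:dom} is to choose the recursive instances online, so that few points enter both a row instance and a column instance.

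\section{Properties of Box and Dominance Constraints}\label{sec:prop}

\subsection{Relationships with other Constraint Classes}

\begin{lem}\label{lem:classes}
In $O(d)$ time, a row convex constraint can be written as a union of at most $d$ boxes, and a binary max-closed or min-closed constraint can be written as a dominance constraint.
\end{lem}

\begin{proof}
For the first claim, take the boxes $\{u\}\times[l(u),r(u)]$.

Let $C$ be max-closed. Let $\mu(u)$ be the position of the first one in row $u$, and $\nu(v)$ that of the first one in column $v$, with the value $d+1$ if there is none. If $(u,v)\in C$, then
\[
\mu(u)\le v\quad\text{and}\quad -u\le-\nu(v).
\]
Conversely, under these inequalities, $(u,v)$ is the maximum of the pairs $(u,\mu(u))$ and $(\nu(v),v)$, which both lie in $C$. For a min-closed constraint, reverse both orders.
\end{proof}

A max-closed constraint may need $\Omega(d^2)$ boxes in the given orders. An example consists of the last row, the last column, and all pairs of even numbers. We therefore treat the two classes separately.

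\subsection{Monitoring Supports}

\begin{defn}
A \emph{monitor} has \emph{items} and \emph{watchers}, and each watcher $w$ has a set $S(w)$ of items. Items are deleted online, and are \emph{live} until deleted. The monitor \emph{announces} $w$ once, as soon as $S(w)$ has no live item. Its \emph{cost} is the total time for construction and all deletions.
\end{defn}

A watcher with $S(w)=\emptyset$ is announced at the start. If $S(w)$ is a union of $k$ sets that are already monitored, a counter handles $w$ at an extra cost of $O(k+1)$.

\begin{lem}\label{lem:threshold}
Suppose that items and watchers are given sorted by a key, and $S(w)$ consists of the items with a larger key than $w$. Then there is a monitor of linear cost, called a \emph{threshold monitor}.
\end{lem}

\begin{proof}
Merge the lists in decreasing order, putting watchers first in ties. At the start and after each deletion, advance a pointer until it meets a live item. Announce the watchers that it passes.
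\end{proof}

A planar point $q$ \emph{dominates} $p$ if both its coordinates are strictly larger. A point is \emph{free} if no live point dominates it.

\begin{lem}\label{lem:basic}
For $m$ planar points, there is a monitor of cost $O(m\log(2m))$ that announces each point when it becomes free.
\end{lem}

\begin{proof}
Sort the points by $x$. Those strictly to the right of $p$ form a suffix of this list, which is a union of $O(\log(2m))$ dyadic blocks. Give each block a threshold monitor with key $y$, whose watchers are the points that use this block. Distributing the points in order of $y$ produces all the sorted lists, whose total length is $O(m\log(2m))$.
\end{proof}

\section{Arc Consistency for Box Constraints}\label{sec:box}

\subsection{Algorithm Overview}

The algorithm applies two rules. It \emph{kills} a box when one of its sides has no remaining value. It removes a value of $X_i$ when, for some constraint on $X_i$, no live box has that value in its side at $X_i$. We need to detect both events in constant amortized time, without scanning a domain once for each constraint.

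\subsection{The Interval Data Structure}

\begin{lem}\label{lem:interval}
Given a list of $r$ intervals in $\{1,\dots,m\}$, each of the following online tasks takes $O(m+r)$ total time.
\begin{enumerate}
\item[(a)] Points are deleted. Announce each interval when it has no live point.
\item[(b)] Intervals are deleted. Announce each point when it lies in no live interval.
\item[(c)] Intervals are selected. Announce each point when it first lies in a selected interval.
\end{enumerate}
\end{lem}

\begin{proof}
For bounded $m$, use brute force. Otherwise, let $b=\lceil\log m\rceil$ and $h=\lceil\log b\rceil$. Cut the points into \emph{blocks} of length $b$, and each block into \emph{micro-blocks} of length $h$, where last pieces may be shorter. The following sets are \emph{canonical}:
\begin{itemize}
\item single points, and prefixes and suffixes of blocks and micro-blocks;
\item runs of $2^k$ consecutive blocks;
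\item runs of $2^k$ consecutive micro-blocks inside a block.
\end{itemize}
Their number is $O(m+\frac mb\log m+\frac mh\log b)=O(m)$. Each of them, other than a point, is the union of two smaller canonical sets.

Call an input interval \emph{short} if it lies in one micro-block, and \emph{long} otherwise. A long interval that meets several blocks is the union of a block suffix, a block prefix, and at most two possibly overlapping runs of blocks. A long interval inside one block has the same decomposition with micro-blocks. These at most four sets are found in constant time using tables of size $O(m)$. Group equal short intervals by radix sort, and create one \emph{representative} for each group.

Form an acyclic graph with edges from each canonical set to its two parts, from each long interval to its canonical sets, and from each short interval to its representative. The graph has size $O(m+r)$, and a long interval reaches exactly its own points.

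Representatives are linked to points by bit masks. A micro-block has at most $h$ points and $h^2$ subintervals, so a set of either kind is a mask of at most $h^2$ bits. We tabulate the subintervals that meet a given set of points, and the points covered by a given set of subintervals. We also tabulate the lowest set bit and the number of set bits of each mask. The tables are shared by all micro-blocks, and take $2^{h^2}h^{O(1)}=O(m)$ time to build. Each micro-block stores its representatives in a compact array in bit order, so counting bits locates a representative in constant time. Hence, after one deletion, the newly empty representatives or newly uncovered points of a micro-block can be listed in constant time plus constant time each.

For (a), a point dies when it is deleted, and a representative dies when the masks show it to be empty. Every other node dies when all its children have died. Announce the input intervals as they die.

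For (b), an input interval dies when it is deleted, and every other node dies when it has no live parent. Thus a node is live exactly when a live input interval reaches it. Announce a point when its node is dead and no live representative covers it. In both (a) and (b), counters process each edge at most once.

For (c), mark all nodes reachable from the selected interval, never entering a marked node again. When a point or a representative is marked, announce those of its points that have not been announced. A mask of the announced points in each micro-block identifies them.
\end{proof}

\subsection{The Propagation Algorithm}

For each constraint $C$ and each of its variables $X_i$, cut $D_i$ just before and just after every side of $C$ at $X_i$. This gives at most $2r_C+1$ \emph{segments}, and each of these sides is an interval of segments. Build the following structures of Lemma~\ref{lem:interval}:
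\begin{itemize}
\item $E_i$, of type (a), on $D_i$, with the sides at $X_i$ of all constraints;
\item $U_{C,i}$, of type (b), whose points are the segments of $(C,i)$ and whose intervals are the sides of $C$ at $X_i$;
\item $R_i$, of type (c), on $D_i$, with the segments at $X_i$ of all constraints.
\end{itemize}
All announcements, including the initial ones, enter a queue. They are processed as follows until the queue is empty.
\begin{enumerate}
\item If $E_i$ announces a side of a live box of $C$, kill the box and delete each of its sides from the corresponding $U_{C,j}$.
\item If $U_{C,i}$ announces a segment, select it in $R_i$.
\item If $R_i$ announces a remaining value, remove it from the domain and delete it from $E_i$.
\end{enumerate}
An external removal is handled as in step 3.

\subsection{Correctness of the Algorithm}

\begin{lem}\label{lem:correct}
Whenever the queue is empty, the remaining values form the arc consistent closure.
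\end{lem}

\begin{proof}
Call a box \emph{good} if all its sides meet the closure. By induction on the steps, no good box is killed and no value of the closure is removed. Indeed, step 1 kills a good box only after a value of the closure has been removed. A value of the closure lies in a side of a good box in every constraint on its variable, so steps 2 and 3 remove it only after a good box has been killed. External removals shrink the closure and so preserve the claim.

Now suppose that the queue is empty. Let $v$ be a remaining value of $X_i$, and let $C$ be a constraint on $X_i$. The segment of $v$ has not been announced by $U_{C,i}$, so $v$ lies in the side of a live box of $C$. Every side of this box has a remaining value, so $v$ is supported. The remaining values are therefore contained in the closure.
\end{proof}

\subsection{Complexity of the Algorithm}

\begin{thm}\label{thm:box}
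Arc consistency for a CSP over box constraints can be maintained in $O(N)$ total time and space, where
\[
N=\sum_i d_i+\sum_C a_Cr_C .
\]
\end{thm}

\begin{proof}
One radix sort of all side endpoints, labelled by constraint and variable, finds all segments in $O(N)$ time. By Lemma~\ref{lem:interval}, each $U_{C,i}$ costs $O(r_C)$. Each of $E_i$ and $R_i$ costs $O(d_i+\sum_{C\ni X_i}r_C)$. Each box is killed at most once. These costs sum to $O(N)$, and Lemma~\ref{lem:correct} gives correctness.
\end{proof}

\begin{cor}\label{cor:row}
Arc consistency can be maintained in $O(cd)$ time and space for row convex constraints, and hence for CRC constraints. The same holds for binary constraints that are each given by $O(d)$ boxes in their own given orderings of the two domains.
\end{cor}

\begin{proof}
The first claim follows from Lemma~\ref{lem:classes}. For the second, give each constraint two reordered copies of its variables. Tie each copy to its original by a bijection, which is a union of at most $d$ one-point boxes. The closure on the original variables is unchanged.
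\end{proof}

For example, a $d\times d$ matrix of twin-width $t$ is, after reordering, a union of at most $t(2d-2)+1$ boxes \cite[Lemma 10]{PSZ}. Corollary~\ref{cor:row} thus applies to constraints of bounded twin-width that are supplied in this form. Theorem~\ref{thm:box} also refines the bound for GS constraints themselves. If each is given as at most $k$ runs of equal rows, the time is $O(nd+ck)$.

\section{Arc Consistency for Dominance Constraints}\label{sec:dom}

\subsection{Algorithm Overview}

\begin{defn}
Let $P$ be a set of $m$ planar points with distinct $x$-coordinates and distinct $y$-coordinates, given as ranks in $\{0,\dots,m-1\}$. A \emph{peeler} for $P$ is a monitor that announces each point when it becomes free, under the promise that only free points are deleted.
\end{defn}

A point that is free in $P$ is free in every subset containing it, so subsets inherit the promise.

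We split $P$ into $O(\log m)$ classes, each lying in few, small cells of a grid. Dominance within a cell, and between cells in different rows and different columns, is then cheap to monitor. What remains is dominance within a row or a column. Recursing on all rows and all columns would double the number of points at each level, and would give no gain over Lemma~\ref{lem:basic}. We instead recurse on pieces that are chosen during the deletions, and whose total size barely exceeds $m$.

We use van Emde Boas trees \cite{vEB}. On a universe of size $m$, such a tree is set up in $O(m\log\log m)$ time, and supports insertion, deletion, predecessor and successor in $O(\log\log m)$ time. With one reusable tree, any subset of $P$ can be sorted and converted to ranks in $O(\log\log m)$ time per point.

\subsection{The Peeler Data Structure}

\subsubsection{Merging Peelers}

\begin{lem}\label{lem:merge}
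If $P$ is the disjoint union of $P_1$ and $P_2$, then peelers for $P_1$ and $P_2$ give a peeler for $P$ at an extra cost of $O(m\log\log m)$.
\end{lem}

\begin{proof}
Let $M_k$ be the set of live points that are free in $P_k$. Along $M_k$, the coordinate $y$ decreases as $x$ increases. Let $W_k\subseteq M_k$ hold the points not yet announced for $P$. Keep these four sets in van Emde Boas trees keyed by $x$, and give each $M_k$ the sentinels $(-\infty,+\infty)$ and $(+\infty,-\infty)$.

A point of $M_1$ is free in $P$ exactly when it is higher than its successor in $M_2$, and symmetrically. Test each point in this way when it enters $M_k$, and either announce it or put it in $W_k$. At the start, fill both $M_1$ and $M_2$ before testing.

Suppose that a point of $P_2$ is deleted; the other case is symmetric. First update $M_2$. Then take each pair $q,q'$ that has become consecutive in $M_2$, with $q$ on the left. Scan $W_1$ rightwards from $x(q)$, announcing and removing points as long as they are higher than $q'$. No point of $M_2$ dominates such a point.

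Conversely, suppose that $p\in W_1$ has become free, and let $q,q'$ be its neighbours in $M_2$. This pair is new, since otherwise $p$ was free before. The point $p$ is higher than $q'$, and so are the points of $W_1$ between $q$ and $p$. Hence the scan reaches $p$.

The number of new pairs is proportional to the number of changes to $M_2$. Each point enters and leaves each set at most once, so there are $O(m)$ tree operations.
\end{proof}

\subsubsection{Classes, Cells and Strips}

If $m$ is below a sufficiently large constant, we use Lemma~\ref{lem:basic}. Otherwise, let $L=\lceil\log m\rceil^2$, and let $M<2m$ be the least power of two with $M\ge m$. A dyadic square in $[0,M)^2$ is \emph{heavy} if it contains at least $L$ points of $P$. The whole square is heavy, and unit squares are not.

Assign each point to the smallest heavy square containing it. A \emph{cell} is a non-empty set consisting of all the points assigned to one square. The \emph{class} $P_s$ is the union of the cells whose squares have side $s$. A \emph{strip} of $P_s$ consists of its cells in one row, or in one column, of the grid of side $s$. These sets are fixed at the start, and their sizes count points.

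\begin{lem}\label{lem:cells}
There are $O(\log m)$ classes, each with at most $m/L$ cells. Every cell has fewer than $4L$ points, and every strip has at most $m^{2/3}$ points. All these sets can be found in $O(m)$ time.
\end{lem}

\begin{proof}
There are $O(\log m)$ side lengths, and heavy squares of equal side are disjoint. The points of a cell lie in the non-heavy quarters of its square, so there are fewer than $4L$ of them.

A strip has at most $s$ points, since coordinates are distinct. It also has at most $M/s$ cells. Its size is therefore at most
\[
\min\{s,\,4LM/s\}\le\sqrt{8Lm}\le m^{2/3}.
\]

Interleave the bits of the two coordinates by table lookup, and radix sort the points by the result. Every dyadic square is then a contiguous part of the list. Visit the $O((m/L)\log m)$ heavy squares from the top down, splitting each into quarters by binary search. This finds the cells in $O(m)$ time. A further radix sort arranges them in strips.
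\end{proof}

\subsubsection{Chunks}

We now build a peeler for one class $P_s$. All cells and points below belong to this class. A cell is \emph{open} if no live point lies in a cell that is both strictly above it and strictly to its right. We detect the opening of cells by applying Lemma~\ref{lem:basic} to their grid positions, deleting a cell when its last point is deleted. Each cell also gets a monitor of Lemma~\ref{lem:basic} for its own points.

Order the cells of a column strip from top to bottom, and those of a row strip from right to left. The open cells always form a prefix of each strip.

Fix $0<\varepsilon\le1$. Each strip is gradually divided into consecutive groups of cells, called \emph{chunks}. We apply the following steps at the start, and again after each deletion has been passed to the existing structures. They are repeated while some strip has an open cell outside its chunks.
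\begin{enumerate}
\item Let $Q$ be the first such cell of the strip. Let $A$ be the set of live points in the earlier cells of the strip.
\item If $|Q|>\varepsilon|A|$, create the \emph{plain} chunk $K=Q$.
\item Otherwise, create a \emph{recursive} chunk $K$. It is the longest sequence of consecutive cells, open or not, that starts at $Q$ and has at most $\varepsilon|A|$ points. Build a peeler for $K$ recursively.
\item In either case, put $A(K)=A$. Build a threshold monitor with items $A(K)$ and watchers $K$. Its key is $x$ in a column strip and $y$ in a row strip.
\end{enumerate}
Only the strips of newly opened cells need to be examined. Each point keeps a list of the structures in which it is an item, and its deletion is passed to all of them.

A point $p$ in a cell $Q$ is announced once the following conditions hold:
\begin{enumerate}
\item[(i)] $Q$ is open, and the monitor of $Q$ has announced $p$;
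\item[(ii)] in each of the two chunks containing $Q$, the threshold monitor has announced $p$, and so has the peeler if the chunk is recursive.
\end{enumerate}

\subsection{Correctness of the Peeler}

\begin{lem}\label{lem:peelcorrect}
The above structure is a peeler for $P_s$.
\end{lem}

\begin{proof}
The cell of a free point is open, so both its chunks exist before the point is deleted. Hence every chunk is created with all its points live.

A point of $A(K)$ dominates $p\in K$ exactly when it has the larger key. Each condition in (i) and (ii) therefore waits only for the deletion of points that dominate $p$.

Conversely, let a live point $q$ dominate $p\in Q$. If $q\in Q$, or if the cell of $q$ shares no strip with $Q$, then (i) fails. Otherwise, the cell of $q$ precedes $Q$ in a strip. We may assume that $Q$ is open, so it lies in a chunk $K$ of this strip. Either $q\in K$, in which case $K$ is recursive, or $q\in A(K)$. In both cases (ii) fails.
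\end{proof}

The peeler for $P$ is obtained by merging the peelers of the classes along a balanced binary tree, using Lemma~\ref{lem:merge}.

\subsection{Complexity of the Peeler}

The next lemma is the central step.

\begin{lem}\label{lem:chunks}
For every deletion sequence, the recursive chunks of $P_s$ have total size at most $(1+2\varepsilon)|P_s|$. Moreover, $\sum_K|A(K)|=O(|P_s|/\varepsilon)$, where $K$ ranges over all chunks of $P_s$.
\end{lem}

\begin{proof}
The \emph{successor} of a chunk is the next chunk created in its strip. Call $K$ \emph{terminal} if it never gets a successor, or if $A(K)$ has no live point when the successor is created.

We claim that if a column chunk $K$ and a row chunk $K'$ share a cell $Q$, then one of them is terminal. Assume that both have successors. By symmetry, let the successor of $K$ be created first. At that moment its first cell $Q^+$ is open, and lies below $Q$ in the same column. Every cell preceding $K'$ lies to the right of $Q$ in the same row, and hence strictly above and strictly to the right of $Q^+$. So $A(K')$ has no live point from then on, and $K'$ is terminal.

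Thus every point lies in at most one non-terminal chunk, and these chunks have total size at most $|P_s|$.

Now let $K_1$ and $K_2$ be terminal chunks of a strip $T$, with $K_1$ first. All of $A(K_1)$ is deleted before $K_2$ is created, so $A(K_1)$ and $A(K_2)$ are disjoint. A recursive chunk satisfies $|K|\le\varepsilon|A(K)|$. Hence the terminal recursive chunks of $T$ have total size at most $\varepsilon|T|$. The strips have total size $2|P_s|$, which proves the first bound.

For the second bound, a plain chunk has $|A(K)|<|K|/\varepsilon$. A recursive chunk that is followed by a cell $Q'$ has $|A(K)|<(|K|+|Q'|)/\varepsilon$, by maximality. At most one chunk reaches the end of $T$, and it has $|A(K)|\le|T|$. The sum over the chunks of $T$ is therefore at most $(2/\varepsilon+1)|T|$.
\end{proof}

\begin{thm}\label{thm:peel}
Every set of $m$ points, given by distinct ranks in each coordinate, has a deterministic peeler of cost $O(m(\log\log m)^3)$.
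\end{thm}

\begin{proof}
Let $\ell=\lceil\log\log m\rceil$, and use the same $\varepsilon=1/\ell$ throughout the recursion. Consider an instance with $k\le m$ points, for which $L=\lceil\log k\rceil^2$. Apart from its recursive peelers, it has the following costs.
\begin{itemize}
\item Finding the classes costs $O(k)$.
\item Detecting open cells costs $O((k/L)\log k)$ per class, and so $O(k)$ in all.
\item The monitors inside cells cost $O(k\log L)=O(k\ell)$.
\item Each $A(K)$ is found by discarding the deleted points from $A(K^-)\cup K^-$, where $K^-$ is the preceding chunk. By Lemma~\ref{lem:chunks}, the sets $K$ and $A(K)$ have total size $O(k\ell)$. Sorting them and running their threshold monitors costs $O(k\ell^2)$.
\item Merging the classes takes $O(\ell)$ levels, each of cost $O(k\ell)$.
\end{itemize}
The sum is $O(k\ell^2)$.

A recursive chunk lies in a strip, so it has at most $k^{2/3}$ points. The recursion therefore has depth $O(\ell)$. By Lemma~\ref{lem:chunks}, the instances at depth $j$ have total size at most $(1+2/\ell)^jm=O(m)$. Summing over all depths gives $O(m\ell^3)$.
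\end{proof}

\subsection{From Peeling to Arc Consistency}

\begin{lem}\label{lem:support}
For a dominance constraint $C_{ij}$, there is a monitor of cost $O(d(\log\log d)^3)$ that announces each $u\in D_i$ when it has no support left. The values of $D_j$ may be removed in any order.
\end{lem}

\begin{proof}
Represent $u\in D_i$ by the point $(f(u),g(u))$, and $v\in D_j$ by $(f'(v),g'(v))$. Convert to distinct ranks by counting sort, placing values of $D_i$ before values of $D_j$ in ties. Then $v$ dominates $u$ exactly when $(u,v)\in C_{ij}$.

Run a peeler on all these points. Repeatedly delete any free point that belongs to $D_i$ or is a removed value of $D_j$. Announce $u\in D_i$ when its point is deleted. At that time, all the supports of $u$ have been removed.

Conversely, suppose that no further deletion is possible and the point $u$ is live. Among the live points that equal or dominate $u$, choose a maximal one, $q$. It is free but cannot be deleted, so it is a remaining value of $D_j$. Hence $q$ supports $u$.
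\end{proof}

\begin{thm}\label{thm:dom}
For a CSP consisting of box constraints and $c'$ dominance constraints, arc consistency can be maintained in total time
\[
O\bigl(N+c'd(\log\log d)^3\bigr),
\]
where $N$ counts the domains and the boxes as in Theorem~\ref{thm:box}. In particular, the time is $O(cd(\log\log d)^3)$ for any mixture of row convex, binary max-closed and binary min-closed constraints, given as in Section~\ref{sec:prelim}.
\end{thm}

\begin{proof}
Add to the algorithm of Section~\ref{sec:box} a monitor of Lemma~\ref{lem:support} for each dominance constraint and for its transpose. Pass each removed value to the monitors in which it is an item, and remove each value that they announce. An announced value is unsupported, so it lies outside the closure. When the queue is empty, every remaining value is supported in every dominance constraint on its variable. Thus the proof of Lemma~\ref{lem:correct} still applies, and the costs add. The last claim follows from Lemma~\ref{lem:classes}.
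\end{proof}

\section{Solvers for DS and CRC Constraints}\label{sec:solve}

Arc consistency decides whether a DS network has a solution \cite{MDB}, but it can leave values that occur in none. Over $\{1,2,3\}$, take the DS constraints $X_1=X_2$, $X_2=X_3$ and
\[
(X_1,X_3)\in\{(1,1),(1,2),(2,3),(3,3)\}.
\]
This network is arc consistent, yet no solution uses the value $2$.

We remove all such values with two standard tools: the order encoding \cite{PJ}, and the description of closed sets by strong components, as used for minimum cuts in \cite{PQ}. Introduce propositions $[X_i\ge v]$ for $1\le v\le d_i+1$. Identify every $[X_i\ge1]$ with the constant $\top$, and every $[X_i\ge d_i+1]$ with $\bot$. Add the implications $[X_i\ge v+1]\to[X_i\ge v]$. If $v$ has an empty row or column in some constraint, exclude it by adding the converse implication.

\subsection{Values in Solutions of a DS Network}

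\begin{thm}\label{thm:ds}
For a CSP over DS constraints, the set of all values that occur in solutions can be computed in $O(cd)$ time.
\end{thm}

\begin{proof}
For every non-empty row $u$ of every $C_{ij}$, add
\begin{align*}
[X_i\ge u]&\to[X_j\ge l(u)],\\
[X_j\ge r(u)+1]&\to[X_i\ge u+1].
\end{align*}
These follow from $C_{ij}$, since $l$ and $r$ are non-decreasing. They also imply $C_{ij}$, by taking $u$ to be the value of $X_i$.

View all the implications as a directed graph of size $O(cd)$. Solutions correspond to the node sets that are closed under outgoing edges, contain $\top$, and avoid $\bot$. Every node reaches $\top$, and $\bot$ reaches every node.

If $[X_i\ge v]$ reaches $[X_i\ge v+1]$, then no solution has $X_i=v$. Otherwise, the set of nodes reachable from $[X_i\ge v]$ is closed, contains $\top$ and avoids $\bot$, and it gives a solution with $X_i=v$. The reverse edge is always present. Hence $v$ occurs in a solution exactly when these two nodes lie in different strong components. The components are found in linear time \cite{Tarjan}.
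\end{proof}

\subsection{Solving CRC Networks}

For US networks, the bound in \cite{MDB} is $O(n\sigma^2d+cd)$. The known translation of CRC constraints into 2-SAT \cite{PJ} removes the first term, provided that it uses only $O(d)$ clauses per constraint. We record this count for completeness, and do not claim the reduction as new.

\begin{prop}
A CSP over CRC constraints can be solved in $O(cd)$ time.
\end{prop}

\begin{proof}
Consider $C_{ij}$ with its empty rows and columns discarded and the others numbered consecutively. For each column $z$, the set $J_z=\{u:l(u)\le z\}$ is non-empty. We claim that it is an interval.

Suppose that $u<v<w$, with $u,w\in J_z$ and $v\notin J_z$. Some row $u'\in[u,v)$ satisfies
\[
l(u')\le z<l(u'+1)\le r(u')+1,
\]
so it has a one in column $z$. Symmetrically, so does a row in $(v,w]$. Row $v$ does not, which contradicts the convexity of column $z$.

The condition $X_j\ge l(X_i)$ is the conjunction, over all $z$, of $X_j\le z\Rightarrow X_i\in J_z$. Each of these is a pair of two-literal clauses in the order encoding. The endpoints of all $J_z$ are found in $O(d)$ time by bucketing the rows by $l$. The condition $X_j\le r(X_i)$ is symmetric. We obtain a 2-SAT instance of size $O(cd)$, which is solved in linear time \cite{APT}.
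\end{proof}

\section{Conclusions}\label{sec:concl}

We extended linear-time arc consistency from GS constraints to all row convex constraints, and further to unions of boxes of any arity. For dominance constraints, which include the binary max-closed and min-closed ones, we came within a factor of $O((\log\log d)^3)$ of linear time. For DS constraints, $O(cd)$ time suffices to find exactly the values that occur in solutions.

We do not know whether dominance constraints admit an $O(cd)$ algorithm. Deleting maxima layer by layer computes the length of a longest increasing subsequence of a permutation, so a peeler of linear cost would also solve that problem in linear time. Our bounds are amortized over a sequence of removals, and supporting backtracking at a similar cost is another open question.

\end{document}
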